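# A Heterogeneity Threshold for Computing the Oracle Estimator in Ultra-high Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wu and Li (2012) showed that the oracle estimator is a local minimum of nonconvex penalized quantile regression, assuming nothing about the inactive covariates beyond boundedness. They left open how to find it. We show that the answer depends on the amount of heterogeneity in the data.

Suppose that the conditional quantiles are linear over an interval of levels, with $p$ bounded covariates, $q$ of them active, and coefficients of $L_1$ norm at most a known $R$. Let $\sigma$ measure the linear independence of the active coefficient curves, and $\kappa$ that of the active columns together with any one further column. We give a polynomial-time procedure that finds the active set with high probability when $\sigma\kappa\ge CRq^{3/2}\sqrt{\log(2np)/n}$. It needs no restricted eigenvalue, density or moment condition.

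Conversely, let $\log p\sim n^\alpha$, $q\to\infty$ and $q^3\log p=o(n)$. Under the randomized exponential time hypothesis, no polynomial-time procedure succeeds uniformly when $\sigma,\kappa\le cq^{-2}$ and $\sigma\kappa\le cq^{-3}\sqrt{\log p/n}$, even if $R=2q+1$ and all active coefficients are at least $1/2$. The computational threshold is thus determined up to a power of $q$. Extensions treat block-structured coefficient curves under a stronger design condition, and nonlinear models with Gaussian covariates under a rank condition.

KEY WORDS: Collinearity, Computational threshold, Heterogeneity, Oracle estimator, Quantile regression

## 1 Introduction

Genomic and economic studies often record far more covariates than observations, and many of these are nearly linear combinations of others. Their effects also tend to change from one part of the response distribution to another. Collinearity and heterogeneity are usually treated as separate difficulties. We show that the second can remove the computational obstacle created by the first.

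Wang, Wu and Li (2012) proposed SCAD and MCP penalized quantile regression for such data. They proved that the oracle estimator, which is fitted on the active covariates alone, is a local minimum with probability tending to one. One of their aims was to avoid design conditions that are hard to verify, and they only required the inactive covariates to be bounded. They posed the problem of singling out the oracle among the local minima.

Later work solves this problem by strengthening the design conditions. See Wang, Kim and Li (2013) for least squares, Fan, Xue and Zou (2014) and Tan, Wang and Zhou (2022) for one quantile, and Zheng, Peng and He (2015) and Jacobson, Ham and Sherwood (2026) for a range of quantiles. These methods need an accurate initial estimator, obtained from a restricted eigenvalue or similar condition on the whole design, as in Belloni and Chernozhukov (2011). Without such a condition, sparse least squares is computationally hard (Natarajan, 1995; Zhang, Wainwright and Jordan, 2014). Known ways around this use special covariance structure (Kelner et al., 2021) or a randomly drawn support (Chandrasekaran, Meka and Stavropoulos, 2025).

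We instead use the variation of the coefficients across quantile levels. Assume bounded covariates, linear quantiles on an interval of levels, and a known $L_1$ bound on the coefficients. Let $\sigma$ measure the linear independence of the active coefficient curves. Let $\kappa$ measure that of the active columns together with any one inactive column. Up to powers of the model size $q$ and of the $L_1$ bound, the boundary for polynomial-time selection is
$$\sigma\kappa\asymp\sqrt{\log p/n}.$$
Above it we give an algorithm, which works even if the restricted eigenvalue is zero (Theorem 2.3). Below it, under standard complexity assumptions and growth conditions on $p$ and $q$, no polynomial-time algorithm succeeds for all designs (Theorem 2.6). The hard models have strong signals, and they include models in which exhaustive search succeeds.

The closest earlier idea comes from signal processing. If several response vectors share a support and their coefficient matrix has full row rank, the MUSIC algorithm recovers the support from their span (Feng and Bresler, 1996; Davies and Eldar, 2012). Lee, Bresler and Junge (2012) handle rank defects by supplying part of the support, a device that we borrow. These methods need an accurate estimate of the span. In our problem there is one response per design point, and its quantile level is unobserved. Estimating the quantile surfaces first would lose too much, since the general error bound for $L_1$ methods is of order $(\log p/n)^{1/4}$; see also Zhang, Wainwright and Jordan (2017).

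Two steps overcome this. First, we use the optimal values of weighted quantile regressions and ignore their minimizers. This gives linear functionals of the quantile surfaces at the root-$n$ rate. The underlying identity is that of Rockafellar and Uryasev (2000), which is also used in expected shortfall regression (He, Tan and Zhou, 2023). Second, in a working model with $q+1$ covariates the coefficient curves must be linearly dependent, and we show that the dependence points to an inactive covariate.

Section 2 presents the procedure and the two sides of the threshold. Section 3 gives two extensions, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Variable Selection through Heterogeneity

### 2.1 The Methodology

We observe independent responses $Y_1,\dots,Y_n$, $n\ge2$, at fixed points $\mathbf x_i=(1,x_{i1},\dots,x_{ip})^T$. Let $Q_i(\tau)=\inf\{y:P(Y_i\le y)\ge\tau\}$, and let $\mathcal T\subset(0,1)$ be a closed interval. We assume the following.

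**(A1)** (Design) $|x_{ij}|\le1$ for all $i,j$.

**(A2)** (Model) $Q_i(\tau)=\mathbf x_i^T\boldsymbol\beta(\tau)$ for $\tau\in\mathcal T$, where $\boldsymbol\beta$ is measurable and $\|\boldsymbol\beta(\tau)\|_1\le R$ for a known $R\ge1$.

The active set is $A=\{j\ge1:\beta_j\not\equiv0\text{ on }\mathcal T\}$. Its size $q$ is unknown, with $1\le q<p$.

On $\mathbb R^n$ we use $\langle u,v\rangle=n^{-1}u^Tv$, with the corresponding norm $\|\cdot\|$ and distance. Let $X_j$ be the $j$th column of the design after centering, and put $L_S=\operatorname{span}\{X_j:j\in S\}$.

A *segment* is a subinterval $J$ of $\mathcal T$ with endpoints in $n^{-1}\mathbb Z$. The *profile* of covariate $j$ is the vector $\theta_j$ with entries $\theta_{jJ}=\int_J\beta_j(\tau)\,d\tau$. Define
$$\mu_J=\sum_{j\in A}\theta_{jJ}X_j,\qquad G(v)=\big(\langle v,\mu_J\rangle\big)_J=\sum_{j\in A}\langle v,X_j\rangle\theta_j. \tag{1}$$

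**Estimating $G$.** Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$. For nonnegative weights $w$, compute by linear programming
$$V_\tau(w)=\min_{\|\mathbf b\|_1\le R}\frac1n\sum_{i=1}^nw_i\{\rho_\tau(Y_i-\mathbf x_i^T\mathbf b)-\rho_\tau(Y_i)\}.$$
For $v$ with positive and negative parts $v_+,v_-$, and for $J=[\tau,\tau']$, set
$$\widehat G(v)_J=\{V_\tau(v_+)-V_{\tau'}(v_+)\}-\{V_\tau(v_-)-V_{\tau'}(v_-)\},\qquad \varepsilon=25R\sqrt{\frac{\log(2np)}n}.$$

**A deletion step.** The input is a subspace $L$, an integer $r$, and a finite pool of vectors whose span has dimension greater than $r$ modulo $L$.

1. Choose members $w_0,\dots,w_r$ greedily, each as far as possible from the span of $L$ and its predecessors. Put $L_l=L+\operatorname{span}\{w_k:k\ne l\}$ and $h_l=\operatorname{dist}(w_l,L_l)$. While some member is farther than $2h_l$ from some $L_l$, use it in place of $w_l$ and update.
2. Let $u_l$ be the component of $w_l$ orthogonal to $L_l$, divided by $h_l^2$.
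3. Minimize $\|\sum_la_l\widehat G(u_l)\|_\infty$ subject to $\max_la_l=\|a\|_\infty=1$. Delete from the pool one $w_l$ with $a_l=1$.

The last part consists of $r+1$ linear programs. We call $h=\min_lh_l$ the *height* of the step. Omitting from $w_0,\dots,w_r$ one vector that attains this minimum leaves $r$ vectors, which we call the *frame*.

**The procedure.** It has an integer parameter $d\ge0$, and $d=0$ is the basic case.

For each $D$ with $|D|\le d$ and each $1\le r\le n$, start with the pool $\{X_j:j\notin D\}$ and $L=L_D$. Apply deletion steps for as long as they are defined. Record $D$ together with the surviving indices as a *candidate*. Record each $D$ itself as well.

For each pair of candidates $S,S'$, compute an orthonormal basis of $L_{S\cup S'}\cap L_S^\perp$. Reject $S$ if some basis vector $v$ satisfies $\|\widehat G(v)\|_\infty>\varepsilon\sqrt{|S\cup S'|}$. The estimate $\widehat A$ is a smallest candidate that is never rejected.

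### 2.2 Optimal Values and the Deletion Principle

The first lemma controls $\widehat G$ uniformly, so that the procedure may choose its arguments after seeing the data.

**Lemma 2.1.** *Under (A1) and (A2), with probability at least $1-1/n$,*
$$\|\widehat G(v)-G(v)\|_\infty\le\varepsilon\sqrt{|S|}\,\|v\|\quad\text{for all }S\text{ and all }v\in L_S. \tag{2}$$

The second lemma is deterministic. It says that the deleted vector is correlated with a direction on which $G$ nearly vanishes.

**Lemma 2.2.** *In a deletion step, every member of the pool is within $2h$ of the span of $L$ and the frame. Suppose that $G$ has rank at most $r$ on $L^\perp$, and that $\|\widehat G(u_l)-G(u_l)\|_\infty\le e\|u_l\|$ for all $l$. Then for the deleted vector $w$ there is $v\perp L$ with*
$$\langle v,w\rangle=1,\qquad\|v\|\le(r+1)/h,\qquad\|G(v)\|_\infty\le2(r+1)e/h.$$

### 2.3 Selection and Oracle Properties

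We measure heterogeneity by
$$\sigma=\min_{j\in A}\operatorname{dist}_\infty\big(\theta_j,\operatorname{span}\{\theta_l:l\in A,\ l\ne j\}\big),$$
where the distance is in the maximum norm. More generally, $\sigma_d$ is the largest value of this expression when $A$ is replaced by $A\setminus D$, over $D\subset A$ with $|D|\le d$. Thus $\sigma_0=\sigma$.

We measure identifiability by
$$\kappa=\min_{j\notin A}\ \min_{\|a\|_1=1}\Big\|\sum_{l\in A\cup\{j\}}a_lX_l\Big\|,\qquad \Delta=\min_{S\ne A,\ |S|\le q}\ \max_J\operatorname{dist}(\mu_J,L_S).$$
Once constant columns are removed, $\kappa>0$ is necessary for $A$ to be the unique smallest model. It permits exact dependencies that involve two or more inactive columns. For example, let $A=\{1\}$ and $X_1=(X_2+X_3)/2$, with $X_2,X_3$ linearly independent and $p=3$. Then $\kappa>0$ and the restricted eigenvalue is zero.

**Theorem 2.3.** *Assume (A1), (A2) and*
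$$\sigma_d\,\kappa>4(q+1)^{3/2}\varepsilon,\qquad\Delta>3q\varepsilon. \tag{3}$$
*Then $P(\widehat A=A)\ge1-1/n$. The running time is $(p+1)^{2d}$ times a polynomial in the input size. For $d=0$ the first condition in (3) implies the second. For $d\ge q$ the first condition can be omitted.*

The case $d=0$ runs in polynomial time however large $q$ is. The case $d=q$ is an exhaustive search. The errors may be discrete and need have no moments. Conditions on densities enter only when we pass to a single level.

**Corollary 2.4.** *Let the conditions of Theorem 2.3 hold as $n\to\infty$, with $q=o(\sqrt n)$, and fix $\tau\in\mathcal T$. Suppose that:*

- *the Gram matrix of the intercept and the covariates in $A$ has eigenvalues bounded away from zero;*
- *the $Y_i$ have densities bounded away from zero within a fixed distance of $Q_i(\tau)$;*
- *all nonzero slopes at $\tau$ have magnitude at least $2\lambda$, where $\sqrt{q/n}=o(\lambda)$.*

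*Fit quantile regression on $\widehat A$, discard the slopes of magnitude at most $\lambda$, and refit. With probability tending to one, the result is the oracle estimator at $\tau$.*

The condition $\sigma>0$ holds, for example, if the covariates can be ordered so that each has nonzero integral on a segment where all later ones are inactive. It also holds after a small random perturbation of any coefficient curves.

To state this, let $\mathcal T=[1/4,3/4]$ and let $n\ge8q$ be a power of two. Take nonoverlapping dyadic intervals $I_1,\dots,I_q\subset\mathcal T$ with a common length between $1/(4q)$ and $1/(2q)$. Both halves of each are segments. Let $\psi_g$ be the function $64y^3(1-y)^3$ on $[0,1]$, transported affinely to $I_g$ and extended by zero. It equals one at the midpoint of $I_g$.

**Proposition 2.5.** *Add $s\sum_g\xi_{jg}\psi_g'$ to each active curve $\beta_j$, where $s>0$ and the $\xi_{jg}$ are independent and uniform on $[-1,1]$. Then $\sigma\ge s\delta/q^2$ with probability at least $1-\delta$.*

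The perturbation changes the slope of $Q_i$ by $O(sq^3)$, so it preserves monotonicity when the original slopes are larger than this.

### 2.4 The Computational Threshold

Let $\mathcal T=[1/4,3/4]$. Call a model *regular* if it satisfies (A1) and (A2) with $R=2q+1$, and in addition:

- its quantiles are linear at every $\tau\in(0,1)$, with $1/2\le Q_i'(\tau)\le2$;
- $1/2\le\beta_j(\tau)\le3/2$ for all $j\in A$ and all $\tau$;
- the Gram matrix of the intercept and the active covariates has eigenvalues in $[1/4,1]$.

For $q=O(n^{1/3})$, such models meet all the bounds in conditions (C1)–(C5) of Wang, Wu and Li (2012). Let $\mathcal P_n$ consist of the regular models with given $p$ and $q$ for which $\sigma\ge\sigma_n^*$ and $\min(\kappa,\Delta)\ge\kappa_n^*$.

The *randomized exponential time hypothesis* states that, for some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT with $N$ variables in time $O(2^{\delta N})$. Below, an algorithm receives a rational design and responses rounded to a polynomial number of digits.

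**Theorem 2.6.** *There is an absolute constant $c_0>0$ with the following property. Let $q=q_n\to\infty$ and rationals $\sigma_n^*\ge0$, $\kappa_n^*>0$ be computable in time polynomial in $n$, with*
$$q^3\log p=o(n),\qquad\max(\sigma_n^*,\kappa_n^*)\le c_0q^{-2},\qquad\sigma_n^*\kappa_n^*\le c_0q^{-3}\sqrt{\log p/n}. \tag{4}$$
*Suppose that a randomized polynomial-time algorithm returns $A$ with probability at least $1/2$, for all large $n$ and all models in $\mathcal P_n$.*

*(a) If $p=\lceil\exp(n^\alpha)\rceil$ with $0<\alpha<1$, the randomized exponential time hypothesis is false.*

*(b) If $p=n^2$ and $q=\lfloor n^\eta\rfloor$ with $0<\eta<1/3$, then NP = RP.*

REMARK. In these models the oracle estimator has support $A$ with probability tending to one, by the proof of Corollary 2.4. Computing it is therefore also hard.

On the same class $\mathcal P_n$, Theorem 2.3 gives a polynomial-time algorithm when $\sigma_n^*\kappa_n^*\ge Cq^{5/2}\sqrt{\log p/n}$. The two bounds differ by a power of $q$, and in (a) $q$ may diverge very slowly. For instance, in (a) take $q=n^{o(1)}$, $\sigma_n^*\asymp n^{-a}$ and $\kappa_n^*\asymp n^{-b}$, with $a>0$ and $0<b<(1-\alpha)/2$. Under the hypothesis, the outcome is as follows.

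| Range | Exhaustive search | Polynomial-time selection |
|---|---|---|
| $a+b<(1-\alpha)/2$ | succeeds | possible |
| $a+b>(1-\alpha)/2$ | succeeds | impossible |

## 3 Two Extensions

### 3.1 Blocks of Covariates

Groups of covariates may share the shape of their coefficient curves. The profiles are then far from independent, and Theorem 2.3 would need a large $d$. Under a stronger design condition, only the size of the groups determines the exponent of the running time.

A *contrast* is a vector $b\in\mathbb R^p$ with $b_j=c^T\theta_j$ for some $c$ with $\|c\|_1\le1$. Given positive integers $m,r,d\le n$, put $k=(mr+1)d$. We assume the following.

**(B1)** The profiles span a space of dimension at most $r$.

**(B2)** There are sets $\emptyset=A_0\subset A_1\subset\dots\subset A_m\subset A$ such that each $j\in A_t\setminus A_{t-1}$ has a contrast $b$ with $|b_j|\ge\bar\sigma$ and at most $d$ nonzero entries outside $A_{t-1}$.

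**(B3)** Each $X_j$, $j\in A_m$, is at distance at least $\bar\kappa$ from the span of any $k$ or fewer other columns.

**Theorem 3.1.** *Assume (A1), (A2), (B1)–(B3) and $\bar\sigma\bar\kappa>(6r+7)\sqrt k\,\varepsilon$. Given $m,r,d$, one can compute in time $(npR)^{O(d)}$ a set of at most $mrd$ covariates that contains $A_m$ with probability at least $1-1/n$. If $A_m=A$, one can recover $A$ exactly with the same probability.*

For example, suppose that $A$ consists of blocks of size $d$, with profiles that are proportional within blocks and linearly independent across blocks. Then (B1) and (B2) hold with $m=1$ and $r=q/d$.

### 3.2 Sparsity without a Linear Model

Wang, Wu and Li (2012) describe sparsity as the dependence of the conditional distribution on few covariates. For Gaussian covariates we can work with that definition directly.

Let $(x_i,Y_i)$ be independent copies of $(x,Y)$. Here $x$ is Gaussian with unit variances and an unknown, possibly singular, covariance matrix. Assume that $Y$ is independent of $x$ given $x_A$. Define $\kappa_\Sigma$ like $\kappa$, with standard deviation in place of $\|\cdot\|$. Put
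$$\gamma=\min_{a:\operatorname{Var}(a^Tx_A)=1}\ \sup_y\big|\operatorname{Cov}\{a^Tx_A,I(Y\le y)\}\big|.$$
Thus $\gamma>0$ means that $E(x_A\mid Y)$ varies in all $q$ directions. This is a full-rank condition of the kind used in inverse regression (Li, 1991; Zhu, Zhu and Feng, 2010).

Run the procedure with $d=0$, replacing $\widehat G$ and $\varepsilon$ by
$$\widehat G(v)=\Big(n^{-1}\sum_iv_iI(Y_i\le Y_l)\Big)_{l\le n},\qquad\varepsilon=C_0\sqrt{\log(2np)/n}.$$

**Theorem 3.2.** *There are absolute constants $C_0,C_1$ such that, in this setting, $\gamma\kappa_\Sigma\ge C_1q^{3/2}\sqrt{\log(2np)/n}$ implies $P(\widehat A=A)\to1$ as $n\to\infty$. The procedure runs in polynomial time.*

## 4 Discussions

Unless NP = RP, the bounds that make the oracle a local minimum do not suffice to compute it in polynomial time, even when the model is identifiable. When the quantiles are linear over an interval of levels, enough variation across those levels does suffice.

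Several limitations remain. The powers of $q$ in the two bounds do not match, and $\sigma$ will typically decrease with $q$. The results are therefore most informative when $q$ is small relative to $n/\log p$. Linearity over an interval is stronger than linearity at one level. A location-scale model has profiles of rank at most two, so $\sigma=0$ once $q\ge3$, and one must use $d>0$ or Theorem 3.1. The lower bound concerns worst-case designs, and we have not proved one under the assumptions of Section 3. Finally, the procedure solves many linear programs, and we have not studied its numerical performance.

## References

Abboud, A., Lewi, K. and Williams, R. (2014). Losing weight by gaining edges. *Proceedings of ESA*.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*, **39**, 82–130.

Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. System Sci.*, **74**, 386–393.

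Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Çivril, A. and Magdon-Ismail, M. (2009). On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.*, **410**, 4801–4811.

Davies, M. and Eldar, Y. (2012). Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory*, **58**, 1135–1146.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.*, **42**, 819–849.

Feng, P. and Bresler, Y. (1996). Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. *Proceedings of ICASSP*.

Gu, M. and Eisenstat, S. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, **17**, 848–869.

He, X., Tan, K. M. and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. *J. R. Stat. Soc. B*, **85**, 1223–1246.

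Jacobson, T., Ham, D. and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Justesen, J. (1972). A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory*, **18**, 652–656.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *Proceedings of FOCS*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, K., Bresler, Y. and Junge, M. (2012). Subspace methods for joint sparse recovery. *IEEE Trans. Inform. Theory*, **58**, 3613–3641.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, **86**, 316–327.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.*, **24**, 227–234.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk*, **2**, 21–41.

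Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. R. Stat. Soc. B*, **84**, 205–233.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, **47**, 85–93.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L., Kim, Y. and Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Ann. Statist.*, **41**, 2505–2536.

Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.*, **107**, 214–222.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proceedings of COLT*.

Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, **11**, 752–799.

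Zheng, Q., Peng, L. and He, X. (2015). Globally adaptive quantile regression with ultra-high dimensional data. *Ann. Statist.*, **43**, 2225–2258.

Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.*, **105**, 1455–1466.

## Appendix: Technical Proofs

Unnumbered constants $c$ and $C$ are positive and may change between occurrences. They are absolute, except in the proof of Corollary 2.4.

**Proof of Lemma 2.1.** Put $g_i(z)=\int_0^zI(Y_i\le y)\,dy$. This function is 1-Lipschitz, lies between $0$ and $z$, and satisfies
$$\rho_\tau(Y_i-z)-\rho_\tau(Y_i)=g_i(z)-\tau z.$$
The minimum $m_i(\tau)=\min_z\{Eg_i(z)-\tau z\}$ is attained at $z=Q_i(\tau)$. Hence $m_i$ is concave with supergradient $-Q_i(\tau)$, and
$$m_i(\tau)-m_i(\tau')=\int_\tau^{\tau'}Q_i(u)\,du. \tag{5}$$

For $w\ge0$ define
$$Z(w)=\sup_{\|\mathbf b\|_1\le R}\Big|\frac1n\sum_iw_i\{g_i(\mathbf x_i^T\mathbf b)-Eg_i(\mathbf x_i^T\mathbf b)\}\Big|,$$
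which does not involve $\tau$. The feasible vector $\boldsymbol\beta(\tau)$ minimizes every term of the expected objective. Therefore $|V_\tau(w)-n^{-1}\sum_iw_im_i(\tau)|\le Z(w)$ for all $\tau\in\mathcal T$. For centered $v$ we have $G(v)_J=n^{-1}\sum_iv_i\int_JQ_i$, so (5) gives
$$\|\widehat G(v)-G(v)\|_\infty\le2Z(v_+)+2Z(v_-). \tag{6}$$

Let $\epsilon_i$ be independent random signs. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and (A1) give
$$EZ(w)\le4R\,E\Big\|\frac1n\sum_i\epsilon_iw_i\mathbf x_i\Big\|_\infty\le4R\|w\|\sqrt{2\log(2p+2)/n}.$$
Changing $Y_i$ changes $Z(w)$ by at most $Rw_i/n$. By the bounded differences inequality, $Z(w)\le EZ(w)+R\|w\|\sqrt{t/(2n)}$ with probability at least $1-e^{-t}$.

For each $S$ of size $k$, take an $n^{-1/2}$-net of the unit sphere of $L_S$ with at most $(3\sqrt n)^k$ points. Apply the last bound to the positive and negative parts of every net point, with $t=2k\log(2np)$. The total failure probability is at most
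$$2\sum_{k\ge1}(3p\sqrt n)^k(2np)^{-2k}\le1/n.$$
Moreover, $|Z(w)-Z(w')|\le R\|w-w'\|$ and $\|v_+\|+\|v_-\|\le\sqrt2\|v\|$. For every unit $v\in L_S$, the right side of (6) is thus at most
$$Rn^{-1/2}\big\{16\sqrt{\log(2p+2)}+2\sqrt t+4\big\}\le23R\sqrt{k\log(2np)/n}.$$
Positive homogeneity proves (2). Rounding the responses to $n$ binary places changes $\widehat G(v)$ by at most $2^{1-n}\|v\|$, which the constant 25 also covers. □

**Proof of Lemma 2.2.** The first claim is the stopping condition of the exchanges.

By construction, $u_l\perp L$, $\langle u_l,w_k\rangle=I(l=k)$ and $\|u_l\|\le1/h$. The $r+1$ vectors $G(u_l)$ are linearly dependent, and a dependence can be scaled so that $\max_la_l=\|a\|_\infty=1$. For any such $a$, replacing $G$ by $\widehat G$ changes $\sum_la_lG(u_l)$ by at most $(r+1)e/h$ in the maximum norm.

The minimum in part 3 of the step is therefore at most $(r+1)e/h$. For the minimizer $a$, the vector $v=\sum_la_lu_l$ has all the stated properties. □

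**Proof of Theorem 2.3.** We work on the event (2). The argument uses only (1), (2) and the following observation.

(∗) *If $j\notin A$ and all $X_l$, $l\in A\cup\{j\}$, are within $\delta$ of a subspace of dimension at most $q$, then $\kappa\le\delta$.*

Indeed, their $q+1$ projections satisfy a linear relation with $\|a\|_1=1$, and then $\|\sum_la_lX_l\|\le\delta$.

*Step 1: $A$ is a candidate.* This is immediate if $d\ge q$. Otherwise let $D\subset A$ attain $\sigma_d$, and consider the run with $r=q-|D|$. By (1), $G$ has rank at most $r$ on $L_D^\perp$.

Suppose that the pool contains $A\setminus D$ and some inactive $j$. Since $\kappa>0$, a deletion step is defined. The span of $L_D$ and the frame has dimension at most $q$, so Lemma 2.2 and (∗) give $h\ge\kappa/2$. Each $u_l$ lies in the span of $q+1$ columns, so the lemma applies with $e=\varepsilon\sqrt{q+1}$.

If an active column $X_l$ were deleted, the corresponding $G(v)$ would equal $\theta_l$ plus a combination of the other profiles in $A\setminus D$. Then
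$$\sigma_d\le\|G(v)\|_\infty\le4(q+1)^{3/2}\varepsilon/\kappa,$$
contrary to (3). The run therefore deletes exactly the inactive columns.

*Step 2: $A$ is selected.* Since $G$ vanishes on $L_A^\perp$, the set $A$ is never rejected. Let $S\ne A$ be a candidate with $|S|\le q$, and take $S'=A$. The space $L_{S\cup A}\cap L_S^\perp$ has dimension at most $q$ and contains the residual of every $\mu_J$ on $L_S$. Some basis vector $v$ thus satisfies
$$\|G(v)\|_\infty\ge\Delta/\sqrt q>2\varepsilon\sqrt{2q}.$$
By (2), $S$ is rejected. Hence $\widehat A=A$.

*Step 3: $\Delta\ge\sigma\kappa$.* Let $S\ne A$ and $|S|\le q$. Some $l\in A$ has $\operatorname{dist}(X_l,L_S)\ge\kappa$. This follows from the definition of $\kappa$ if $S\subset A$, and from (∗) with $j\in S\setminus A$ otherwise.

Scale the residual of $X_l$ on $L_S$ to a vector $v$ with $\langle v,X_l\rangle=1$. Then $\|v\|\le1/\kappa$, and
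$$\sigma\le\|G(v)\|_\infty\le\kappa^{-1}\max_J\operatorname{dist}(\mu_J,L_S).$$
This proves the claim about $d=0$.

*Step 4: running time.* The exchanges are those of a rank-revealing factorization (Gu and Eisenstat, 1996). Each at least doubles the volume spanned by $w_0,\dots,w_r$ modulo $L$. The greedy start has at least $1/(r+1)!$ times the largest volume (Çivril and Magdon-Ismail, 2009). A step therefore needs at most $\log_2(r+1)!$ exchanges. Each run has at most $p$ steps, and there are at most $(n+1)(p+1)^d$ candidates, which are compared in pairs. □

**Proof of Corollary 2.4.** Consider quantile regression on the fixed set $A$, with covariate vectors $\mathbf z_i\in[-1,1]^{q+1}$. Fix $M$ and put $t=M\sqrt{(q+1)/n}$. A displacement $\boldsymbol\delta$ from the true coefficients with $\|\boldsymbol\delta\|_2=t$ satisfies $\max_i|\mathbf z_i^T\boldsymbol\delta|\le M(q+1)/\sqrt n\to0$. For large $n$ it thus raises the expected average loss by at least $ct^2$, where $c$ does not depend on $M$.

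By symmetrization and contraction, the expected supremum of the absolute centered increment over these displacements is at most $4t\sqrt{(q+1)/n}$. By Markov's inequality and convexity, all minimizers lie within $t$ of the truth with probability at least $1-4/(cM)$.

The estimation error is therefore $O_p(\sqrt{q/n})=o_p(\lambda)$. With probability tending to one, thresholding selects exactly the nonzero slopes at $\tau$, and $\widehat A=A$. □

**Proof of Proposition 2.5.** For a profile $\theta$, let $\Lambda\theta\in\mathbb R^q$ have as its $g$th entry half the difference between the entries of $\theta$ on the left and right halves of $I_g$. Then $\|\Lambda\theta\|_\infty\le\|\theta\|_\infty$, and the perturbation adds $s(\xi_{jg})_g$ to $\Lambda\theta_j$.

Condition on the perturbations of the other curves. Choose $a$ with $\|a\|_1=1$ orthogonal to all $\Lambda\theta_l$, $l\ne j$. The distance from $\theta_j$ to the span of the other profiles is at least $|a^T\Lambda\theta_j|$. Some $|a_g|$ is at least $1/q$, so $a^T\Lambda\theta_j$ has density at most $q/(2s)$. A union bound gives $P(\sigma<x)\le q^2x/s$. □

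**Proof of Theorem 2.6.** Unique 3-SAT is 3-SAT restricted to formulas with at most one satisfying assignment. We use two known facts.

- A randomized polynomial-time algorithm for it implies NP = RP (Valiant and Vazirani, 1986).
- Randomized algorithms for it with running time $O(2^{\delta N})$, for every $\delta>0$, contradict the randomized exponential time hypothesis (Calabro et al., 2008).

Take such a formula with $N$ variables. An integer $k\ge3$ and a power of two $n$, with $k^3\le q_n$, are chosen in Step 5.

*Step 1: encoding.* We express consistency by a vanishing sum of vectors, in the spirit of Abboud, Lewi and Williams (2014). Split the variables into $k$ blocks of size at most $\nu=\lceil N/k\rceil$. Assign a triple of blocks to each $g=1,\dots,q$, using every triple at least once.

An *option* for $g$ is an assignment $\omega$ to its three blocks that satisfies all clauses contained in them. A *choice* consists of one option for each $g$. It is *consistent* if the options agree on shared blocks. Consistent choices correspond bijectively to satisfying assignments.

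Fix an efficiently computable code $E:\{0,1\}^\nu\to\{\pm1\}^m$ with $m\le C\nu$, whose distinct words differ in at least $cm$ places (Justesen, 1972). Reserve $m$ coordinates for each pair $g<g'$ and each block that they share. On these coordinates, an option for $g$ places the codeword of its assignment to that block, and an option for $g'$ places minus its codeword. All other options place zero.

Pad with zeros to a length $\ell\le Cq^2m$ that is a power of two. Each option now has a vector $z(g,\omega)\in\{0,\pm1\}^\ell$. The vectors of a consistent choice sum to zero. For an inconsistent choice, the sum has root mean square at least $\zeta=c/q$, with $c\le1$ rational.

*Step 2: the model.* Take a Sylvester Hadamard matrix of order $H$, where $q+3\le H\le2q+6$. Let $f_0,\dots,f_q,f_*$ be distinct nonconstant columns. Provided that $n\ge H\ell$, define the $n$-vectors
$$u_g=f_g\otimes\mathbf 1_\ell\otimes\mathbf 1_{n/(H\ell)},\qquad w(g,\omega)=f_*\otimes z(g,\omega)\otimes\mathbf 1_{n/(H\ell)}.$$
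All are centered. The $u_g$ are orthonormal and orthogonal to every $w(g,\omega)$.

Put $s=\sigma_n^*$ and $t=10\kappa_n^*/\zeta$. By (4), $t\le q^{-1/2}$ if $c_0$ is small. The design has one column
$$X_{g,\omega}=\{u_g+t\,w(g,\omega)\}/2$$
for each option. There are at most $q2^{3\nu}$ of these. Add copies of $u_0/2$ to reach $p$ columns. This design is computed from the formula alone.

Suppose that the formula is satisfiable. Let $A$ be its consistent choice, with vectors $w_g^*$. Give the active column for $g$ the coefficient $1+s\psi_g'(\tau)$, and take $\beta_0(\tau)=\tau$. Since $\sum_gw_g^*=0$,
$$Q_i(\tau)=Q_i^0(\tau)+\frac{st}2\sum_gw_{gi}^*\psi_g'(\tau),\qquad Q_i^0(\tau)=\tau+\frac12\sum_{g=1}^qu_{gi}\{1+s\psi_g'(\tau)\}. \tag{7}$$

*Step 3: the model belongs to $\mathcal P_n$.* The $\psi_g$ have nonoverlapping supports, with $|\psi_g'|\le Cq$ and $|\psi_g''|\le Cq^2$. Also, $\psi_g''$ is $Cq^3$-Lipschitz. For small $c_0$, the active coefficients lie in $[1/2,3/2]$, and both $Q_i$ and $Q_i^0$ have derivatives in $[1/2,2]$.

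Let $U=(u_1,\dots,u_q)$. For any choice, the matrix $W$ of its $w$-vectors satisfies $t\|Wa\|\le t\sqrt q\|a\|_2\le\|a\|_2$. The required bounds on the Gram matrix follow, so the model is regular.

The map $\Lambda$ from the preceding proof sends the active profiles to $s$ times the coordinate vectors. Hence $\sigma\ge s$.

To bound $\kappa$, take an inactive option $(g,\omega)$ and put $y=w(g,\omega)-w_g^*$. Substituting this option into $A$ gives an inconsistent choice, by uniqueness, so $\|y\|\ge\zeta$. A combination with coefficients $a$ on $A$ and $a_0$ on this option equals
$$\{Ua'+t(Wa'+a_0y)\}/2,$$
where $a'$ is $a$ with $a_0$ added to its $g$th entry. If its norm is $x$, then $\|a'\|_2\le2x$ and $t\zeta|a_0|\le4x$. Thus
$$\|a\|_1+|a_0|\le\sqrt q\|a'\|_2+2|a_0|\le10x/(t\zeta).$$
For a padding column, a combination of unit $L_1$ norm has norm at least $1/(2\sqrt{q+1})$. Hence $\kappa\ge t\zeta/10=\kappa_n^*$.

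To bound $\Delta$, note that $\mu_{\mathcal T}=U\mathbf 1/4$. A set $S$ that contains no option for some $g$ leaves distance at least $1/4$. Any other $S\ne A$ with $|S|\le q$ is an inconsistent choice. For its matrix $W$ and any $a$,
$$\Big\|\mu_{\mathcal T}-\tfrac14(U+tW)a\Big\|\ge\frac{\|\mathbf 1-a\|_2+t\|Wa\|}{4\sqrt2}\ge\frac{t\|W\mathbf 1\|}{4\sqrt2}\ge\frac{t\zeta}{4\sqrt2}.$$
So $\Delta\ge\kappa_n^*$.

*Step 4: simulating the responses.* Let $P$ and $P_0$ be the laws of independent responses with quantile functions $Q_i$ and $Q_i^0$. We can sample from $P_0$ without knowing the satisfying assignment.

The functions $Q_i$ and $Q_i^0$ have the same range, an interval of length one. By (7), they differ by at most $Cstq$, and their derivatives differ by at most $Cstq^2$. Their inverses therefore differ by at most $Cstq$. The derivative of $Q_i^0$ is Lipschitz with constant $Csq^3\le Cq$. It follows that the two densities, both in $[1/2,2]$, differ by at most $Cstq^2$.

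Bounding each Kullback–Leibler divergence by the chi-square divergence gives, for small $c_0$,
$$\mathrm{KL}(P\|P_0)\le Cns^2t^2q^4\le Cnq^6(\sigma_n^*\kappa_n^*)^2\le\log p.$$

Let $F$ be the event that the algorithm returns $A$, so that $P(F)\ge1/2$. By data processing, $\mathrm{KL}(P\|P_0)\ge P(F)\log\{1/P_0(F)\}-\log2$. Hence $P_0(F)\ge1/(4p^2)$.

The functions $Q_i^0$ are piecewise polynomial with derivatives in $[1/2,2]$. Their rounded samples can thus be generated to total variation accuracy $1/(8p^2)$ with polynomially many random bits. Run the algorithm, within its time bound, on $16p^2$ independent simulated samples. Accept if some output is a consistent choice. A satisfiable formula is accepted with probability at least $1-e^{-2}$, and an unsatisfiable one is never accepted.

*Step 5: the parameters.* We need $k^3\le q$, $q2^{3\nu}\le p$ and $n\ge Cq^3\nu$.

For (b), take $k=N$, so that $\nu=1$. Let $n$ be the least power of two with $q_n\ge N^3$. The requirements hold for large $N$, and the total time is polynomial in $N$.

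For (a), fix $k$, and let $n$ be the least power of two with $n^\alpha\ge3\nu$. The requirements hold for large $N$, because $q\to\infty$ and $q^3\log p=o(n)$. Also $\log p\le6\nu+1$. For large $N$ the total time is at most $p^B$, where $B$ does not depend on $k$. This is $2^{O(BN/k)}$, and $k$ is arbitrary. □

**Proof of Theorem 3.1.** Work on the event (2), and put $e=\sqrt k\,\varepsilon$. Let $\mathcal W$ consist of the vectors $\sum_jb_jX_j$ with at most $d$ nonzero coefficients, each a multiple of $1/(nd)$ in $[-R,R]$. Its size is $(npR)^{O(d)}$.

Start with $D_0=\emptyset$. In round $t=1,\dots,m$, apply deletion steps to a fresh copy of $\mathcal W$, with $L=L_{D_{t-1}}$. Stop before deleting if $h\le3(r+1)e$. Stop also if the pool has dimension at most $r$ modulo $L$, and in that case use a basis from the pool as the frame. Form $D_t$ by adding the covariates that appear in the frame.

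Then $|D_t|\le trd$. Every $u_l$ lies in the span of at most $k$ columns, so Lemma 2.2 applies by (B1).

Suppose that $A_{t-1}\subset D_{t-1}$. Take $j\in A_t\setminus D_{t-1}$, with contrast $b$ and weights $c$ from (B2). The vector $y=\sum_{l\notin D_{t-1}}b_lX_l$ has at most $d$ nonzero coefficients, each bounded by $R$. So some $w\in\mathcal W$ has $\|w-y\|\le1/n\le e$.

If $w$ were deleted, Lemma 2.2 would give $v\perp L$ with
$$1=\langle v,w\rangle=c^TG(v)+\langle v,w-y\rangle\le3(r+1)e/h<1.$$
Thus $w$ survives, and $\operatorname{dist}(y,L_{D_t})\le(6r+7)e$. If $j\notin D_t$, condition (B3) makes this distance at least $\bar\sigma\bar\kappa$, a contradiction. By induction, $A_m\subset D_m$.

Finally, let $A_m=A$. For $j\in D_m$, let $v_j$ be the residual of $X_j$ on $L_{D_m\setminus\{j\}}$. By (1), $G(v_j)=\|v_j\|^2\theta_j$. This is zero for inactive $j$. For active $j$, its maximum norm is at least $\bar\sigma\bar\kappa\|v_j\|>2e\|v_j\|$. Keeping the indices with $\|\widehat G(v_j)\|_\infty>e\|v_j\|$ therefore recovers $A$. □

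**Proof of Theorem 3.2.** Since $\gamma\kappa_\Sigma\le1$, we have $n\ge C_1^2q^3\log(2np)$.

For each $l$, regress the vector $(I(Y_i\le Y_l))_i$ on the intercept and the active columns by least squares. Let $\theta_{jl}$ be the slopes and $e_l$ the residual vector, so that $\|e_l\|\le1$. Define $G$ by (1) with these profiles. For centered $v$,
$$\widehat G(v)_l-G(v)_l=\langle v,e_l\rangle.$$
By the proof of Theorem 2.3, it suffices to verify (2) and the first condition in (3).

*The event (2).* Condition on the responses and the active columns. Let $\Pi$ project onto the orthogonal complement of the intercept and these columns. Its range has dimension $n-q-1\ge n/2$.

The residuals from the population regression of $x$ on $x_A$ are Gaussian and independent of $(x_A,Y)$. Hence the law of $\Pi L_S$ is invariant under rotations of the range of $\Pi$. By concentration on the sphere (Vershynin, 2018, Chapter 5), the projection of $e_l$ onto $\Pi L_S$ has norm at most $C\sqrt{(|S|+t)/n}$ with probability at least $1-2e^{-t}$.

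Take $t=2|S|\log(2np)$ and a union bound over $S$ and $l$. Since $\langle v,e_l\rangle=\langle\Pi v,e_l\rangle$, the event (2) has probability at least $1-1/n$ for a suitable $C_0$.

*The bound on $\kappa$.* For large $C_1$, the sample covariance of $x_{A\cup\{j\}}$ lies between $1/4$ and $4$ times its population covariance with probability at least $1-2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1). With probability tending to one this holds for all $j\notin A$, and then $\kappa\ge\kappa_\Sigma/2$.

*The bound on $\sigma$.* Let $\xi$ be $x_A$ after centering and whitening. Apply symmetrization and Doob's inequality to each coordinate, with the observations ordered by $Y_i$. This gives
$$E\sup_y\big\|\widehat{\operatorname{Cov}}\{\xi,I(Y\le y)\}-\operatorname{Cov}\{\xi,I(Y\le y)\}\big\|_2^2\le Cq/n.$$
Since $q/(n\gamma^2)\to0$, the supremum of the norm is at most $\gamma/2$ with probability tending to one.

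Any combination of the active profiles with coefficient one on $\theta_j$ equals $G(v)=\widehat G(v)$ for some $v\in L_A$ with $\langle v,X_j\rangle=1$. As $\|X_j\|\le2$, we have $\|v\|\ge1/2$. The corresponding linear form in $x_A$ thus has standard deviation at least $1/4$. Consequently $\|G(v)\|_\infty\ge\gamma/8$, which shows that $\sigma\ge\gamma/8$.

Therefore $\sigma\kappa\ge\gamma\kappa_\Sigma/16>4(q+1)^{3/2}\varepsilon$ when $C_1$ is large enough. □
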